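\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem*{thms}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\tf}{\tilde f}

\begin{document}

\title{On a one-step contraction behind variational inference for topic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variational inference is the usual way to fit a topic model, yet it seldom comes with a guarantee. Awasthi and Risteski showed that thresholded variational updates recover the ground truth from long, sparse documents, starting either from the correct supports or from seed documents. We give a short, self-contained proof of their result.

The main step is one inequality for the fractional count that a document and a word assign to a topic. Summed over words it controls the E-step, and summed over documents it controls the M-step. It applies even when the relative errors are polynomially large, so a single linear recursion covers all the variants of the algorithm and both initializations. We also recover the supports by a greedy procedure. With $K$ topics and $N$ words, $O(K\log N)$ documents suffice throughout.
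\end{abstract}

\section{Introduction}

Much of applied machine learning relies on local updates for non-convex objectives. EM \citep{dlr} and its variational relaxations are standard examples, and topic modeling \citep{bnj} is one of their best known uses. Guarantees are scarce. \citet{bwy} give conditions under which EM contracts to a neighborhood of the truth, and \citet{llr} analyze a different alternating scheme for non-negative matrix factorization. On the negative side, \citet{gjm} exhibit a regime in which mean field inference for topic models is misleading.

Our subject is the global convergence theorem of \citet{ar}, henceforth AR. Their proof, the only one we know of, takes some thirty lemmas. With support initialization it first reaches a constant-factor approximation, then tracks upper and lower bounds through fractional powers of the error. With seeded initialization it has separate phases for anchor words and for other words, along with a Pinsker argument that identifies dominating topics. Support recovery requires a count of the ways in which documents can intersect.

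The proof here has six lemmas. The main simplification is to charge the error of an update to the \emph{current} weight of the ambiguous words or documents, rather than to their true weight. The current weight is small even when individual entries are far too large, and this makes the error recursion linear.

Several ingredients are due to AR: lone words and lone documents, the crude bounds they give, the use of the optimality conditions on anchor words and absent topics, and the halving of entries outside the support. We prove each in the form needed. Growing a cluster from a pair of samples comes from \citet{agm}. The principle that EM is fast when little information is missing goes back to \citet{dlr}.

\section{Topic models}

There are $K$ topics, $N$ words and $D$ documents. Topic $i$ is a distribution $\beta^*_i$ on words, with support $W_i$. Each document $d$ independently draws topic proportions $\gamma^*_d$ from a prior, and $S_d$ denotes their support. Its words are drawn from $f^*_{d,j}=\sum_i\gamma^*_{d,i}\beta^*_{i,j}$, and we observe their frequencies $\tf_{d,j}$. As in AR, documents are long, meaning that
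\[
(1-\epsilon)f^*_{d,j}\le \tf_{d,j}\le(1+\epsilon)f^*_{d,j}\qquad\text{for all } d,j .
\]
Asymptotic notation refers to $K\to\infty$. We take $K$ sufficiently large and, as AR do in their union bounds, $K\le N$. Informally, the result is the following.

\begin{thms}
If topics overlap little, and documents are long, sparse and have a dominating topic, then suitably initialized thresholded variational inference recovers the model in logarithmically many rounds.
\end{thms}

Its precise content is Theorems~\ref{t:support}--\ref{t:seed} below, numbered as in AR.

\section{Thresholded variational updates}

Given estimates $\gamma,\beta$, put
\[
f_{d,j}=\sum_i\gamma_{d,i}\beta_{i,j},\qquad
g_{d,j}=\frac{\tf_{d,j}}{f_{d,j}},\qquad
n_{d,i,j}=g_{d,j}\gamma_{d,i}\beta_{i,j},\qquad
\Phi(\gamma,\beta)_{d,i}=\sum_j n_{d,i,j},
\]
with $g_{d,j}=0$ when $\tf_{d,j}=0$. The \emph{fractional counts} $n_{d,i,j}$ split $\tf_{d,j}$ among the topics, so each row of $\Phi$ is a probability vector. Round $t=0,1,\dots$ begins with one of three E-steps.
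\begin{itemize}
\item \emph{KL-tEM}: $\gamma^t_d$ minimizes $KL(\tf_d\,\|\,\sum_i\gamma_{d,i}\beta^t_i)$ over probability vectors $\gamma_d$ on the topics allowed in $d$.
\item \emph{Iterative tEM}: $\gamma^t$ is the limit of $\gamma\leftarrow\Phi(\gamma,\beta^t)$, started from uniform vectors on the allowed topics.\footnote{This iteration converges from any positive starting point \citep{ct}. The remark after Lemma~\ref{l:support} handles a finite inner loop without using that fact.}
\item \emph{Incomplete tEM}: $\gamma^t=\Phi(\gamma^{t-1},\beta^t)$, where $\gamma^{-1}$ is uniform on the allowed topics.
\end{itemize}
Let $D^t_i$ be the set of documents in which $\gamma^t_{d,i}$ is strictly the largest proportion. With counts computed from $(\gamma^t,\beta^t)$, the M-step is
\[
\beta^{t+1}_{i,j}=\frac{\sum_{d\in D^t_i}n_{d,i,j}}{\sum_{d\in D^t_i}\gamma^t_{d,i}} .
\]

\section{Initializations}

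In \emph{support initialization}, $\beta^0$ is any non-negative matrix with the same support as $\beta^*$, and the topics allowed in $d$ are those of $S_d$.

In \emph{seeded initialization}, we are given for each topic $i$ a document $a$ with $\gamma^*_{a,i}\ge C_l$. We set $\beta^0_i$ to either $\tf_a$ or $f^*_a$. All topics are allowed in every document. (The proof works for any allowed set containing $S_d$.)

\section{Case study 1: Sparse documents, support initialization}
\label{s:one}

We use the following assumptions of AR.
\begin{itemize}
\item \emph{Discriminative words}: every word lies in $o(K)$ of the sets $W_i$.
\item \emph{Small overlaps}: $\sum_{j\in W_k}\beta^*_{i,j}=o(1)$ whenever $k\ne i$.
\item \emph{Sparsity and gap}: $|S_d|\le T$, and one \emph{dominating} proportion in $\gamma^*_d$ exceeds all the others by at least $\rho$. Here $T$ and $\rho\in(0,1]$ are constants.
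\item \emph{Equidistribution}: each topic dominates with probability $\Theta(1/K)$.
\item \emph{Independent inclusion}: two given topics both occur in a document with probability $O(1/K^2)$.
\item \emph{No tiny entries}: nonzero entries of $\beta^*$ and $\gamma^*$ are at least $\mu=1/\mathrm{poly}(N)$.
\end{itemize}
The fifth item follows from AR's inclusion condition for conditioning sets of size zero and one. Their further assumption on conditional expectations is not needed.

We say that round $t$ has \emph{accuracy $1+\epsilon'$} if $\gamma^t$ has the correct support and every nonzero entry of $\beta^*$ and $\gamma^*$ is estimated within a factor $1+\epsilon'$ in both directions. Throughout, $0<\epsilon'\le1$, and $C$ is a sufficiently large constant.

\begin{thm}\label{t:support}
Suppose $\epsilon\le\rho/50$ and $D\ge CK\log N$. With probability at least $1-1/N$, each of the three variants with support initialization has accuracy $1+\epsilon'$ after $O(\log N+\log(1/\epsilon'))$ rounds, for every $\epsilon'\ge7\epsilon$. Zero entries of $\beta^*$ are estimated by zero.
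\end{thm}

\begin{thm}\label{t:find}
Suppose $\epsilon\le1/2$ and $D\ge CK\min\{K,\log N\}$. With probability at least $1-1/K$, a polynomial-time procedure finds all the sets $W_i$ and $S_d$, up to relabeling the topics.
\end{thm}

AR ask for $\Omega(K\log^2N/\epsilon^2)$ and $\Omega(K^4\log^2K)$ documents respectively, and their proof takes $\epsilon=o(1)$. Their accuracy range $1+\epsilon'\ge(1-\epsilon)^{-7}$ is contained in ours.\footnote{Their Theorem 1 prints this inequality in reverse, which would promise arbitrary accuracy from noisy data. Their Theorem 3 has the intended direction.}

\medskip\noindent\textbf{Convergence of tEM:}
The proof has two parts.
\begin{itemize}
\item \emph{Warm estimates contract} (Appendix~\ref{a:contract}). Roughly, estimates are warm if they are at least half the truth, select the right dominating topics, and put little mass on ambiguous words. The part of their error above the noise level then decays geometrically.
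\item \emph{Correct supports give warm estimates} after one round (Appendix~\ref{a:one}).
\end{itemize}

\noindent\textbf{Initialization:}
A family of documents shares a topic exactly when the words common to the family carry noticeable mass in some document. With this test, we greedily collect all the documents containing a topic and intersect their vocabularies.

\section{Case study 2: Dominating topics, seeded initialization}
\label{s:two}

Here AR add three assumptions. To state them, write
\[
R=p\log\frac1{C_l}+(1-p)\log\frac B{C_l},\qquad
\Lambda=\frac{\sqrt{2R}+\sqrt{\log(1+\epsilon)}}p+\epsilon .
\]
\begin{itemize}
\item \emph{Range and anchors}: nonzero entries in a column of $\beta^*$ are within a factor $B\ge1$ of each other. Each topic has mass at least $p$ on its \emph{anchors}, the words that belong to no other topic.
\item \emph{Large gap}: dominating proportions are at least $C_l$ and the others at most $C_s$, where $C_l-C_s\ge\Lambda$.
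\item \emph{Nearly pure documents}: an $8/B$ fraction of the documents dominated by $i$ have $\gamma^*_{d,i}\ge1-\delta$, where $\delta=\min\{C_l^2/(2B^3)-\Lambda,\ 1-\sqrt{C_l}\}$.
\end{itemize}
The only relation among these parameters that we need is
\begin{equation}\label{e:H}
(1-\epsilon)\,p\,C_l\ \ge\ 1-\frac1{50B}.
\end{equation}
To derive it, note that the last assumption forces $B\ge8$ and $\delta\ge0$, so $\Lambda\le1/(2B^3)$. Hence $\epsilon\le1/(2B^3)$ and $R\le p^2/(8B^6)$. Also $R=\log(1/C_l)+(1-p)\log B\ge(1-C_l)+(1-p)$. Therefore $\epsilon+(1-p)+(1-C_l)\le1/(50B)$, which gives \eqref{e:H}.\footnote{AR's displayed conditions have $\log(BC_l)$ where the KL bound they are derived from has $\log(B/C_l)$. We treat this as a misprint. The printed form also gives \eqref{e:H} whenever that logarithm is non-negative. Each summand of $R$ is then at most $p^2/(8B^6)$, so $1-C_l\le1/(8B^6)$, hence $\log(BC_l)\ge1$ and $1-p\le1/(8B^6)$.}

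\begin{thm}\label{t:seed}
In addition to the assumptions listed in Section~\ref{s:one}, suppose that the range and anchors assumption holds, that dominating proportions are at least $C_l$, and that \eqref{e:H} holds. Let $D\ge CK\log N$. With probability at least $1-1/N$, KL-tEM with seeded initialization has accuracy $1+\epsilon'$ after $O(\log N+\log(1/\epsilon'))$ rounds, for every $\epsilon'\ge7\epsilon$. Moreover, $\beta^t_{i,j}\le2^{-t}$ whenever $\beta^*_{i,j}=0$.
\end{thm}

As in AR, the entries outside the support decay but need not vanish. One induction, covering all words at once, shows that their bound halves each round while the other entries stay within a factor two of the truth. After $O(\log N)$ rounds the estimates are warm, and the same contraction applies.

\section{Discussion and open problems}

Randomness enters the argument only through Lemma~\ref{l:rare}. The theorems therefore hold for any collection of sparse, gapped documents that satisfies its conclusion and the other deterministic assumptions. We have not treated AR's separate extension to common words.

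The derivation of \eqref{e:H} shows that the original seeded assumptions force $1-p$ and $1-C_l$ to be $O(B^{-6})$, whereas order $1/B$ is enough. Both regimes are far from $C_l=0.6$ and $p=0.2$, where AR report empirical success. Our argument does not reach that case, nor the case of short documents.

\appendix
\bigskip
\begin{center}{\bf\Large Supplementary material}\end{center}

\section{Notation}

Inequalities between matrices are entrywise. For a set $J$ of words, $\beta_i(J)=\sum_{j\in J}\beta_{i,j}$, and similarly for $\tf_d(J)$. Let $D_i$ be the set of documents truly dominated by $i$, and put
\[
G_i=\sum_{d\in D_i}\gamma^*_{d,i}\ \ge\ \frac{|D_i|}T,\qquad
V_{d,i}=\bigcup_{k\in S_d\setminus\{i\}}W_k,\qquad
\eta=\frac{\rho}{10^4\,T}.
\]
Thus $V_{d,i}$ contains the words that a topic other than $i$ can produce in $d$. Call $(d,i,j)$ \emph{shared} if $j\in V_{d,i}$, and \emph{lone} otherwise. Shared triples are rare, both among words and among documents.

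\begin{lem}\label{l:rare}
With probability at least $1-2K\min\{N,2^K\}e^{-\Omega(D/K)}$, every $D_i$ is nonempty, and for all $d,i,j$ and $k\ne i$,
\begin{gather}
\beta^*_i(V_{d,i})\le\eta,\qquad \beta^*_i(W_k)\le\eta, \label{e:words}\\
|\{a\in D_i: j\in V_{a,i}\}|\le\eta|D_i|. \label{e:docs}
\end{gather}
\end{lem}

The proof is a Chernoff bound, given in Appendix~\ref{a:docs}. For large $C$, this probability is at least the one claimed in each theorem. Until that appendix we assume the conclusion of the lemma.

\section{The contraction}
\label{a:contract}

In this section $\epsilon\le1/50$, as is the case in Theorems~\ref{t:support} and~\ref{t:seed}. We make two definitions.
\begin{itemize}
\item $\gamma$ is \emph{warm} if $\gamma\ge\gamma^*/2$ and each $\gamma_d$ is a probability vector on $S_d$ whose unique largest entry is at the dominating topic. In particular, $\gamma_{d,i}\ge1/T$ for $d\in D_i$.
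\item $\beta$ is \emph{warm} if $\beta\ge\beta^*/2$ and $\beta_i(W_i\cap V_{d,i})\le1/2000$ for all $d,i$.
\end{itemize}
On the true supports, write $x_{d,i}=\gamma_{d,i}/\gamma^*_{d,i}$ and $y_{i,j}=\beta_{i,j}/\beta^*_{i,j}$. The errors are $e(\gamma)=\max|x_{d,i}-1|$ and $e(\beta)=\max|y_{i,j}-1|$. The \emph{leak} $\ell(\beta)$ is the largest $\beta_{i,j}$ with $j\notin W_i$.

\subsection{One step}

\begin{lem}\label{l:step}
Let $\gamma,\beta$ be warm, and let $\beta'$ be the result of the M-step from $(\gamma,\beta)$. Put $u=e(\gamma)$, $v=e(\beta)$ and $\ell=\ell(\beta)$. If $z\ge\epsilon+9N\ell/\mu^2$ and $s=z+u+v$, then
\[
e(\Phi(\gamma,\beta))\le z+\frac s{100},\qquad
e(\beta')\le2\Big(z+u+\frac s{100}\Big).
\]
\end{lem}

\begin{proof}
Since $f\ge f^*/4$, we have $g\le5$ everywhere. Fix $d$, $i\in S_d$ and $j\in W_i$, and drop these indices. The ratio of $n_{d,i,j}$ to its ideal value $\gamma^*_{d,i}\beta^*_{i,j}$ is $gxy$. We claim that
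\begin{equation}\label{e:key}
|gxy-1|\ \le\
\begin{cases}
\epsilon+4\ell/\mu^2 & \text{if $(d,i,j)$ is lone},\\
18\,s\min\{x,y\} & \text{always}.
\end{cases}
\end{equation}

Let $\bar f=\sum_{k:\,j\in W_k}\gamma_{d,k}\beta_{k,j}$ and $q=\bar f/f^*$. Then $q$ is a convex combination of the products $x_{d,k}y_{k,j}$ over the topics $k\in S_d$ that contain $j$. We have $0\le f-\bar f\le\ell$ and $f\ge\mu^2/4$. So $gq=(\tf/f^*)(\bar f/f)$ is within $\epsilon+4\ell/\mu^2$ of $1$. For a lone triple $q=xy$, which proves the first case.

For the second case, any $a,b\ge1/2$ satisfy $|1/(ab)-1|\le4|a-1|+2|b-1|$. Since $1/q$ lies between the extreme values of $1/(x_{d,k}y_{k,j})$, we get
\[
|g-1|\le|gq-1|/q+|1/q-1|\le4z+4u+2v\le4s .
\]
Using $1\le2y$,
\[
|gxy-1|\le gy|x-1|+g|y-1|+|g-1|\le5yu+5v+4s\le18sy .
\]
Exchanging the roles of $x$ and $y$ completes the proof of \eqref{e:key}.

\emph{Sum over words.} Weight \eqref{e:key} by $\beta^*_{i,j}$, using the factor $y$ for shared words. Each word outside $W_i$ contributes a further $g_{d,j}x_{d,i}\beta_{i,j}\le5\ell/\mu$. Hence
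\[
\Big|\frac{\Phi(\gamma,\beta)_{d,i}}{\gamma^*_{d,i}}-1\Big|
\le\epsilon+\frac{4\ell}{\mu^2}+18s\,\beta_i(W_i\cap V_{d,i})+\frac{5N\ell}\mu
\le z+\frac s{100}.
\]

\emph{Sum over documents.} Fix $j\in W_i$. Weight \eqref{e:key} by $\gamma^*_{d,i}/G_i$ for $d\in D_i$, using the factor $x$ for shared documents. By \eqref{e:docs} and $\gamma_{d,i}\le1$,
\[
\Big|\frac{\sum_{d\in D_i}n_{d,i,j}}{G_i\beta^*_{i,j}}-1\Big|
\le z+18s\,\frac{\eta|D_i|}{G_i}\le z+\frac s{100}.
\]
To obtain $\beta'_{i,j}/\beta^*_{i,j}$, we divide the ratio on the left by $\sum_{d\in D_i}\gamma_{d,i}/G_i$. This divisor is at least $1/2$ and within $u$ of $1$, which gives the bound on $e(\beta')$.
\end{proof}

\subsection{Iterating the bound}

\begin{lem}\label{l:conv}
Let $0\le t_0=O(\log N)$. Suppose that for every $t\ge t_0$ the estimates $\gamma^t,\beta^t$ are warm, $\ell(\beta^t)\le2^{-t}$, and $\gamma^t$ equals $\Phi(\gamma^t,\beta^t)$ or $\Phi(\gamma^{t-1},\beta^t)$. Then for every $\epsilon'\ge7\epsilon$, all rounds after the first $O(\log N+\log(1/\epsilon'))$ have accuracy $1+\epsilon'$.
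\end{lem}

\begin{proof}
Let $u_t=e(\gamma^t)$, $v_t=e(\beta^t)$ and $z_t=\epsilon+9N\mu^{-2}2^{t_0-t}$. We show by induction on $t\ge t_0$ that
\[
u_t\le1.2\,z_t,\qquad v_{t+1}\le5z_t .
\]
At $t=t_0$ this holds because entries of $\gamma^{t_0}$ are at most $1$ and entries of $\beta^{t_0+1}$ are at most $T\le N$. For $t>t_0$, the bound $z_{t-1}\le2z_t$ gives $u_{t-1}\le2.4z_t$ and $v_t\le10z_t$. For either form of the E-step, Lemma~\ref{l:step} yields
\[
u_t\le z_t+\frac{z_t+(u_t+2.4z_t)+10z_t}{100},
\]
so $u_t\le1.2z_t$. The same lemma then gives $v_{t+1}\le2(1+1.2+0.122)z_t\le5z_t$.

Errors at most $\xi=\epsilon'/(1+\epsilon')$ imply accuracy $1+\epsilon'$. Since $\xi\ge7\epsilon/(1+7\epsilon)\ge6\epsilon$, we have $5z_t\le\xi$ as soon as $45N\mu^{-2}2^{t_0-t}\le\xi/6$.
\end{proof}

\subsection{The KL step is a fixed point}

Suppose $\beta$ is positive on the support of $\beta^*$. The KL objective is finite at $\gamma^*_d$, so any minimizer has $f_{d,j}>0$ whenever $\tf_{d,j}>0$. The KKT conditions give a $\lambda$ such that $\sum_jg_{d,j}\beta_{i,j}\le\lambda$ for all allowed $i$, with equality if $\gamma_{d,i}>0$. Multiplying by $\gamma_{d,i}$ and summing over $i$ shows that $\lambda=1$. Thus, for allowed $i$,
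\begin{equation}\label{e:kkt}
\sum_jg_{d,j}\beta_{i,j}\le1,\quad\text{with equality if }\gamma_{d,i}>0 .
\end{equation}
In particular, $\gamma=\Phi(\gamma,\beta)$.

\section{Case study 1: Sparse documents, support initialization}
\label{a:one}

\subsection{Convergence of tEM}

Theorem~\ref{t:support} follows from Lemma~\ref{l:conv} and the next lemma.

\begin{lem}\label{l:support}
If $\epsilon\le\rho/50$, then all three variants with support initialization satisfy the hypotheses of Lemma~\ref{l:conv}, with $t_0=1$ and zero leak.
\end{lem}

\begin{proof}
Let $\gamma,\beta$ have exactly the correct supports, and let $i\in S_d$. Then $0\le n_{d,i,j}\le\tf_{d,j}$. The count is zero for $j\notin W_i$, and it equals $\tf_{d,j}$ for lone triples. Summing over $j$ and using \eqref{e:words},
\begin{equation}\label{e:sand}
(1-\epsilon)(1-\eta)\gamma^*_{d,i}\le\Phi(\gamma,\beta)_{d,i}\le\tf_d(W_i)\le(1+\epsilon)(\gamma^*_{d,i}+\eta).
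\end{equation}
So $\Phi(\gamma,\beta)$ is at least $\gamma^*/2$, and its entries differ from those of $\gamma^*$ by at most $\epsilon+2\eta<\rho/2$. It is therefore warm.

Now assume inductively that $\beta^t$, and in the incomplete variant $\gamma^{t-1}$, have the correct supports.
\begin{itemize}
\item For incomplete tEM, $\gamma^t=\Phi(\gamma^{t-1},\beta^t)$ by definition.
\item For iterative tEM, \eqref{e:sand} holds after every inner step. The limit thus has the correct support, and is a fixed point by continuity.
\item For KL-tEM, each $i\in S_d$ has a lone word in $W_i$, so finiteness of the objective forces $\gamma^t_{d,i}>0$. By \eqref{e:kkt}, $\gamma^t$ is a fixed point.
\end{itemize}
In every case $\gamma^t$ obeys the bounds \eqref{e:sand} and is warm, so $D^t_i=D_i$.

The M-step preserves zeros. For $j\in W_i$, keep only the lone documents in its numerator. By \eqref{e:docs} and \eqref{e:sand},
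\[
\beta^{t+1}_{i,j}\ge\frac{(1-\epsilon)(G_i-\eta|D_i|)}{(1+\epsilon)(G_i+\eta|D_i|)}\,\beta^*_{i,j}\ge\frac12\beta^*_{i,j}.
\]
Finally, let $J=W_i\cap V_{d,i}$. By \eqref{e:words}, every true topic gives $J$ mass at most $\eta$, so $\tf_a(J)\le2\eta$ for every document $a$. Hence $\beta^{t+1}_i(J)\le2\eta|D_i|/(|D_i|/T)\le1/2000$. Thus $\beta^{t+1}$ is warm and has the correct support.
\end{proof}

\noindent\emph{Remark.} The inner loop of iterative tEM may also be stopped after any $r\ge t+2$ steps in round $t$. Its iterates are warm by \eqref{e:sand}. In the induction of Lemma~\ref{l:conv}, their errors satisfy $e_1\le1/\mu$ and $e_{k+1}\le1.11z_t+e_k/100$. So $e_r\le1.13z_t+100^{1-r}/\mu\le1.2z_t$, as that induction requires.

\subsection{Initialization}

The vocabulary $U_d=\{j:\tf_{d,j}>0\}$ is observed, and it equals $\bigcup_{i\in S_d}W_i$. If $i\notin S_d$, then $U_d=V_{d,i}$ and so $\beta^*_i(U_d)\le\eta$. For a nonempty family $F$ of documents, put $U_F=\bigcap_{d\in F}U_d$. Say that $F$ \emph{passes} if $\tf_a(U_F)\ge1/(2T)$ for some document $a$ in the sample.

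\begin{lem}\label{l:test}
If $\epsilon\le1/2$, a family passes if and only if its documents have a topic in common.
\end{lem}

\begin{proof}
If $i$ is a common topic, then $W_i\subseteq U_F$, and any $a\in D_i$ has $\tf_a(U_F)\ge(1-\epsilon)/T$. If there is none, every topic is absent from some member of $F$, and so gives $U_F$ mass at most $\eta$. Then $\tf_a(U_F)\le2\eta<1/(2T)$ for all $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:find}]
For each passing family $F=\{a,b\}$, with $a=b$ permitted, scan all the documents and add each one to $F$ if the enlarged family passes. Output $U_F$ at the end of the scan, and discard duplicate outputs. This takes polynomial time.

\emph{Every output is a topic support.} The final $F$ has a common topic $i$. By Lemma~\ref{l:test}, no document containing $i$ was rejected, so $D_i\subseteq F$. For $j\notin W_i$, \eqref{e:docs} gives a $d\in D_i$ with $j\notin W_i\cup V_{d,i}=U_d$. Hence $U_F=W_i$.

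\emph{Every topic support is output.} Fix $a\in D_i$. Each $k\in S_a\setminus\{i\}$ occurs in at most $\eta|D_i|$ documents of $D_i$, by \eqref{e:docs} applied to any word of $W_k$. Since $T\eta<1$, some $b\in D_i$ has $S_a\cap S_b=\{i\}$. The scan from $\{a,b\}$ outputs $W_i$.

The sets $W_i$ are distinct by \eqref{e:words}. Finally, $S_d=\{i:W_i\subseteq U_d\}$, because $\beta^*_i(U_d)\le\eta$ for $i\notin S_d$.
\end{proof}

\section{Case study 2: Dominating topics, seeded initialization}

Put $\theta=1/(50B)$ and $m_j=\max_k\beta^*_{k,j}$. By \eqref{e:H}, both $\epsilon$ and $1-C_l$ are at most $\theta$. By the range assumption, $m_j\le B\beta^*_{i,j}$ for $j\in W_i$.

\subsection{An invariant for all words}

\begin{lem}\label{l:seed}
Let $b_t=2\theta\,2^{-t}$. For every $t\ge0$,
\begin{gather}
\tfrac12\beta^*_{i,j}\le\beta^t_{i,j}\le2\beta^*_{i,j}\quad(j\in W_i),\qquad
\beta^t_{i,j}\le b_tm_j\quad(j\notin W_i), \label{e:inv}\\
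\gamma^t_{d,k}\ge(1-\epsilon)p\,\gamma^*_{d,k}-2b_t\quad(k\in S_d). \label{e:anchor}
\end{gather}
\end{lem}

\begin{proof}
A document with $\gamma^*_{d,i}\ge C_l$ has $(1-\theta)\beta^*_{i,j}\le f^*_{d,j}\le\beta^*_{i,j}+\theta m_j$. Consequently
\begin{equation}\label{e:pure}
0.9\,\beta^*_{i,j}\le\tf_{d,j}\le1.1\,\beta^*_{i,j}\quad(j\in W_i),\qquad
\tf_{d,j}\le2\theta m_j\quad(j\notin W_i),
\end{equation}
and the same holds for $f^*_{d,j}$. Applied to the seeds, this gives \eqref{e:inv} at $t=0$. We now assume \eqref{e:inv} at time $t$, and deduce \eqref{e:anchor} at time $t$ and \eqref{e:inv} at time $t+1$. We omit the index $t$.

\emph{The E-step.} Let $k\in S_d$. An anchor $j$ of $k$ has $m_j=\beta^*_{k,j}\le2\beta_{k,j}$, so $f_{d,j}\le(\gamma_{d,k}+2b)\beta_{k,j}$. Keeping only these anchors in \eqref{e:kkt} gives
\[
1\ge\frac{(1-\epsilon)p\,\gamma^*_{d,k}}{\gamma_{d,k}+2b},
\]
which is \eqref{e:anchor}. With \eqref{e:H}, it follows that $\gamma_{d,i}\ge1-5\theta\ge0.9$ for $d\in D_i$. So the M-step uses the correct sets $D_i$.

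\emph{The M-step for $j\in W_i$.} Every entry in column $j$ of $\beta$ is at most $2m_j\le4B\beta_{i,j}$. For $d\in D_i$, therefore,
\[
0.9\,\beta_{i,j}\le f_{d,j}\le(1+5\theta\cdot4B)\beta_{i,j}=1.4\,\beta_{i,j}.
\]
The new entry is a weighted average of $\tf_{d,j}\beta_{i,j}/f_{d,j}$ over $d\in D_i$. By \eqref{e:pure}, its ratio to $\beta^*_{i,j}$ lies in $[0.9/1.4,\ 1.1/0.9]\subset[1/2,2]$.

\emph{The M-step for $j\notin W_i$.} By \eqref{e:anchor}, $\gamma^*_{d,k}\le2\gamma_{d,k}+4b$ for $k\in S_d$. Multiplying by $\beta^*_{k,j}$ and summing gives $f^*_{d,j}\le4f_{d,j}+4Tbm_j$. The product $\gamma_{d,i}\beta_{i,j}$ is at most $f_{d,j}$ and at most $bm_j$, so
\[
n_{d,i,j}\le2f^*_{d,j}\frac{\gamma_{d,i}\beta_{i,j}}{f_{d,j}}\le8bm_j+8Tbm_j\le16Tbm_j .
\]
Moreover, $\tf_{d,j}=0$ unless $j\in V_{d,i}$. By \eqref{e:docs}, the new entry is at most $16T\eta\,bm_j/0.9\le bm_j/2$.
\end{proof}

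\subsection{Reaching warm estimates}

\begin{proof}[Proof of Theorem~\ref{t:seed}]
By \eqref{e:inv} and \eqref{e:words}, every $\beta^t$ is warm and has leak at most $2^{-t}$. Let $t\ge t_0=\lceil\log_2(10N/\mu)\rceil$. Then \eqref{e:anchor} gives $\gamma^t\ge\gamma^*/2$, so $g\le5$. For $k\notin S_d$, the ratio $g_{d,j}$ vanishes outside $V_{d,k}$, and therefore
\[
\sum_jg_{d,j}\beta^t_{k,j}\le5\beta^t_k(V_{d,k})\le5(2\eta+N2^{-t})<1 .
\]
By \eqref{e:kkt}, $\gamma^t_{d,k}=0$. We saw above that the dominating topic receives weight at least $0.9$, so $\gamma^t$ is warm. It is also a fixed point of $\Phi(\cdot,\beta^t)$, and Lemma~\ref{l:conv} applies.
\end{proof}

\section{Estimates on the number of documents}
\label{a:docs}

\begin{proof}[Proof of Lemma~\ref{l:rare}]
Both masses in \eqref{e:words} are at most $T\cdot o(1)$, hence at most $\eta$ for large $K$.

Choose a constant $c>0$ such that each topic dominates with probability at least $c/K$, and let $M=cD/K$. By Chernoff's bound, $\Pr[|D_i|\le M/2]\le e^{-M/8}$. For fixed $i,j$ and a random document $a$,
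\[
\Pr[a\in D_i,\ j\in V_{a,i}]\le\sum_{k\ne i:\,j\in W_k}\Pr[i,k\in S_a]=o(K)\cdot O(K^{-2})\le\frac{\eta c}{4K}.
\]
The count in \eqref{e:docs} thus has mean at most $\eta M/4$. By Chernoff's bound again, it exceeds $\eta M/2$ with probability at most $e^{-\eta M/12}$. This count depends on $j$ only through the set of topics containing $j$, so for each $i$ there are at most $\min\{N,2^K\}$ counts to control. A union bound finishes the proof.
\end{proof}

\end{document}
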